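# Control domains for the spatial decay of perturbations in networks of transport equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oppeneiger, Schaller and Worthmann showed that a chain of transport equations can be stabilized uniformly in its length exactly when its control points have bounded gaps. We ask what replaces this criterion on networks. We treat periodic chains without flat bands, and periodic planar networks whose dispersion curves satisfy two algebraic non-degeneracy conditions. For these, a control domain $S$ is domain-uniformly stabilizing if and only if $S\setminus Z$ has bounded gaps for every periodic non-stabilizing set $Z$. The same condition characterizes exponential spatial decay of perturbations in optimal boundary control with full state cost. The planar case rests on a two-dimensional Skolem–Mahler–Lech theorem. On a lossless square grid with mixing angle $\vartheta\in(0,\pi/2)$, bounded gaps are necessary and sufficient if $\cos\vartheta$ is transcendental, but not sufficient if $\vartheta/\pi$ is rational. For chains of systems with arbitrary spacing, it is undecidable whether bounded gaps suffice.

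## 1. Introduction

Optimal control of a large system is robust in space if a local perturbation changes the optimal solution only locally. Such estimates were proved for graph-structured optimization in [2] and for evolution equations in [3]. The key hypothesis of [3] is stabilizability and detectability with constants independent of the domain. Oppeneiger, Schaller and Worthmann [1] characterized this property for a chain of scalar transport equations with point controls: the gaps between the control points must be bounded. They observed the resulting decay numerically and proposed more complex networks as the next step.

For one finite network there are geometric [4] and frequency-domain [5] controllability criteria, which do not address uniformity in the size. On the line, arithmetic conditions characterize the observable sets of the discrete Schrödinger equation [6] and certain space–time sampling sets [7]. In [6] the case of higher-dimensional lattices is left open. The difficulty is that a planar lossless network carries a continuum of waves at a single frequency. One must decide which of their superpositions can vanish on an arbitrary set with bounded gaps.

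Our main result, Theorem 10, characterizes the stabilizing control domains of periodic chains without flat bands and of periodic planar networks with *rigid* dispersion curves (Definition 5). It says that all obstructions are periodic, even when the control domain is not. The main tool is Theorem 6: a solution of a rigid linear recurrence on $\mathbb Z^2$ whose zeros have bounded gaps is an exponential polynomial. The idea is that a field automorphism of $\mathbb C$ preserves zeros but destroys losslessness, which reduces the continuum of waves to finitely many. The closest results we know concern solutions with finitely many values [8] and discrete harmonic functions that are bounded on most of the lattice [9].

Two further results complement this. In any dimension, a periodic network without flat bands that is stabilizable from all cells is stabilizable from explicit sets of arbitrarily small density (Theorem 11). These are the quasicrystals that Matei and Meyer [10] used for universal sampling. Without periodicity, domain-uniform stabilizability is undecidable already for lossless chains (Theorem 12).

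Section 2 fixes the setting, and Section 3 reduces stabilizability and decay to a uniqueness property. Section 4 treats planar recurrences, Section 5 periodic networks, and Section 6 chains with arbitrary spacing. Section 7 works out the square grid.

## 2. Problem Statement

Each cell $j\in\mathbb Z^d$ carries $N$ edges. We scale all velocities to one, so that the edge $e$ has length $\tau_e\in[\tau_-,\tau_+]\subset(0,\infty)$. With the traces $v_e=x_e(0,\cdot)$ and $y_e=x_e(\tau_e,\cdot)$, the network is

$$\dot x_e=-x_e',\qquad x_e(\cdot,0)=x_e^0,\qquad v(t)=Ky(t)+Bu(t). \tag{1}$$

Let $H=\ell^2(\mathbb Z^d,\mathbb C^N)$. The operators $K:H\to H$ and $B:\ell^2(\mathbb Z^d,\mathbb C^r)\to H$ are bounded and have *range* $R$, that is, they do not couple cells at distance greater than $R$. The state norm is given by $\|x\|^2=\sum_e\|x_e\|_{L^2}^2$.

For a finite set $\Omega\subset\mathbb Z^d$ we impose (1) in the cells of $\Omega$. As at the left end of the chain in [1], the values $y_e$ entering from outside are controls. We write $\mathbf u$ for all controls acting on $\Omega$. After subdivision of long intervals, the Dirichlet chain of [1] is the case $d=N=r=1$, with $K$ the shift and $B$ the indicator of the control points.

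**Definition 1 (Domain-uniform stabilizability).** The network is *domain-uniformly stabilizable* if there are $M,k>0$ such that for every finite $\Omega$ and every $x^0$ some control achieves
$$\|x(t)\|\le Me^{-kt}\|x^0\|\quad(t\ge0),\qquad \|\mathbf u\|_{L^2}\le M\|x^0\|.$$

For the chain, the second bound follows from the first.

Fix $\alpha>0$. We minimize $\int_0^T\|x-x^{\rm ref}\|^2+\alpha\|\mathbf u\|^2\,dt$ subject to (1) on $\Omega$, with a disturbance $g(t)$ added to $Ky+Bu$. The minimizer is linear in $(x^0,x^{\rm ref},g)$, so an estimate for it is also an estimate for its perturbations.

**Definition 2 (Spatial decay).** *Perturbations decay in space* if there are $C,\mu>0$ such that for all $\Omega$, $T$, all data and all 1-Lipschitz $h:\mathbb Z^d\to\mathbb R$, the minimizer satisfies
$$\|e^{\mu h}x\|_{L^2}+\|e^{\mu h}\mathbf u\|_{L^2}\le C\big(\|e^{\mu h}x^0\|+\|e^{\mu h}x^{\rm ref}\|_{L^2}+\|e^{\mu h}g\|_{L^2}\big).$$

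Typically $h$ is the distance to the support of the perturbation.

A set $S\subset\mathbb Z^d$ has *gaps at most $L_0$* if it meets every cube of side $L_0$, and *bounded gaps* if this holds for some $L_0$. It is *periodic* if it is invariant under some $q\mathbb Z^d$; the empty set is allowed. A *limit* of $S$ is a pointwise limit of translates of $S$.

## 3. General networks

This section is preparatory and combines known methods. These are limit operators [11] (compare the translation hulls in [12]), a weighted estimate in the spirit of the operator corona theorem [13], and the scaling argument of [3].

**Solution formula.** Put $v_e(-\omega)=x_e^0(\omega)$, so that $x_e(\omega,t)=v_e(t-\omega)$. Then $y=\Theta v+y^0$, where $(\Theta v)_e(t)=v_e(t-\tau_e)1_{t>\tau_e}$ and $y^0_e(t)=x^0_e(\tau_e-t)1_{t<\tau_e}$. On the whole lattice, (1) becomes
$$v-K\Theta v-Bu=Ky^0. \tag{2}$$
The adjoint of $I-K\Theta$ on $L^2(\mathbb R_{\ge0},H)$ is
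$$(\mathcal L\phi)_e(t)=\phi_e(t)-(K^*\phi)_e(t+\tau_e).$$
Every value $v_e(t)$ with $t<T-\tau_e$ stays in the state for a time at least $\tau_-$. Hence solutions of (1) on $\Omega$ satisfy
$$\|v\|_{L^2(0,T)}\le C\big(\|x\|_{L^2(0,T)}+\|\mathbf u\|_{L^2(0,T)}+\|x^0\|\big). \tag{3}$$
Splitting an operator $A$ of range $R$ into its finitely many diagonals gives
$$\|e^{\mu h}Ae^{-\mu h}-A\|\le C\mu\|A\|\qquad(0<\mu\le1) \tag{4}$$
for 1-Lipschitz $h$, both on $\ell^2$ and on $\ell^\infty$.

**Characterization by dark modes.** Let $E(s)=\operatorname{diag}(e^{-s\tau_e})$. A *limit network* $(D,K',B')$ is an entrywise limit of translates of triples $(E(s_n),K,B)$ with $\operatorname{Re}s_n\ge0$. A *dark mode* of it is a bounded nonzero $\psi:\mathbb Z^d\to\mathbb C^N$ with $\psi=DK'^*\psi$ and $B'^*\psi=0$.

**Theorem 3.** *The following statements are equivalent:*

- *(i) The network is domain-uniformly stabilizable.*
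- *(ii) Perturbations decay in space.*
- *(iii) No limit network has a dark mode.*
- *(iv) There is $\delta>0$ with $\delta\|\psi\|\le\|\psi-E(s)K^*\psi\|+\|B^*\psi\|$ for all $\psi\in H$ and $\operatorname{Re}s\ge0$.*

*Proof.* **(iii) ⇒ (iv):** Let $F_s=(I-E(s)K^*,B^*)$. We have $\|\psi\|_\infty\le C\|F_s\psi\|_\infty$ uniformly in $s$. Otherwise there are $\psi_n$ with $\|\psi_n\|_\infty=1$ and $\|F_{s_n}\psi_n\|_\infty\to0$. After translating so that $|\psi_n(0)|\ge1/2$, a subsequence converges to a dark mode.

Apply this bound to $e^{-\mu|\cdot-a|}\psi$. For small $\mu$, (4) yields
$$|\psi(a)|^2\le C\sum_j e^{-2\mu|j-a|}|F_s\psi(j)|^2.$$
Summation over $a$ gives (iv).

**(iv) ⇒ (iii):** The inequality passes to limit networks, first for finitely supported $\psi$ and then by density. If $\psi$ is a dark mode, then by (4) the vector $e^{-\mu|\cdot|}\psi$ violates it for small $\mu$.

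**(iv) ⇒ (i):** Choose $k>0$ such that (iv) holds with $\delta/2$ for $\operatorname{Re}s\ge-k$. Choose $\gamma_0>0$ with $\|K\|e^{-\gamma_0\tau_-}\le1/2$. For compactly supported $\phi\in L^2(\mathbb R_{\ge0},H)$ consider the estimate
$$\|e^{\gamma t}\phi\|\le C\big(\|e^{\gamma t}\mathcal L\phi\|+\|e^{\gamma t}B^*\phi\|\big). \tag{5}$$
For $\gamma=\gamma_0$ it holds by the triangle inequality. If $\phi$ vanishes on $[0,\tau_+]$, it holds uniformly for $\gamma\ge-k$ by Plancherel's theorem.

Let $\ell\ge\tau_+$. Take a smooth $w$ with $-k\le w'\le\gamma_0$ and $|w''|\le\ell^{-2}$, such that $w'=\gamma_0$ on $[0,2\ell]$ and $w'=-k$ for large $t$. Let $\chi_n(t)=\cos(\frac\pi2(t/\ell-n))$ for $|t/\ell-n|\le1$, and zero elsewhere. Then $\sum_{n\ge0}\chi_n^2=1$ on $\mathbb R_{\ge0}$.

Both $\chi_n\phi$ and $\mathcal L(\chi_n\phi)$ are supported within $2\ell$ of $n\ell$, where $w$ differs from its tangent at $n\ell$ by at most 2. Apply (5) to $\chi_n\phi$ with $\gamma=w'(n\ell)$, square and sum. Since $\sum_n|\chi_n(t+\tau_e)-\chi_n(t)|^2\le C\ell^{-2}$, we obtain
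$$\|e^w\phi\|^2\le C\big(\|e^w\mathcal L\phi\|^2+\|e^wB^*\phi\|^2+\ell^{-2}\|e^w\phi\|^2\big)$$
with $C$ independent of $\ell$. Fix $\ell$ large enough to absorb the last term. As $w+kt$ is bounded, (5) holds with $\gamma=-k$ for all $\phi$.

By the Hahn–Banach theorem, $v-K\Theta v-Bu=g$ therefore has a solution with
$$\|e^{kt}v\|+\|e^{kt}u\|\le C\|e^{kt}g\| \tag{6}$$
whenever the right side is finite. The same holds on every $\Omega$: extend the data by zero, solve on the lattice, and use the exterior values of $\Theta v$ as controls. Taking $g=Ky^0$ gives (i).

**(iv) ⇒ (ii):** In the variable $(v,\mathbf u)\in L^2(0,T)$, the cost has a bounded Hessian $Q$ of range zero. The constraint is given by a bounded operator $\mathcal C$ of range $R$. By (6), $\mathcal C$ has a bounded right inverse, and by (3), $Q$ is coercive on $\ker\mathcal C$. All bounds are independent of $\Omega$ and $T$.

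These are Brezzi's conditions [14], so the operator $\begin{pmatrix}Q&\mathcal C^*\\ \mathcal C&0\end{pmatrix}$ of the optimality system has a uniformly bounded inverse. By (4) and a Neumann series, so does its conjugate by $e^{\mu h}$ for small $\mu$. The data enter the right-hand side, and the state is recovered, through bounded operators of range at most $R$. This proves (ii).

**(i) or (ii) ⇒ (iv):** In either case (3) gives, for all $\Omega$, $T$ and $x^0$, a solution with $\|v\|+\|u\|\le C_0\|x^0\|$ in $L^2(0,T)$.

Let $\psi$ be finitely supported with $\|\psi\|=1$, and suppose that the right side $\varepsilon$ in (iv) is at most $1/2$. Then $e^{-\tau_-\operatorname{Re}s}\|K^*\psi\|\ge1/2$. For $T\ge2\tau_+$ put $\phi(t)=(1-t/T)_+e^{-st}\psi$. Let $\Omega$ contain the $R$-neighbourhood of $\operatorname{supp}\psi$, and choose $x^0$ with $y_e^0=(K^*\phi)_e$ on $(0,\tau_e)$. Then $\|x^0\|\ge\sqrt{\tau_-}/4$.

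Testing (2) with $\phi$ gives $\|x^0\|^2=\langle v,\mathcal L\phi\rangle-\langle u,B^*\phi\rangle$. Hence
$$\sqrt{\tau_-}/4\le C_0\sqrt T\,\big(\varepsilon+\tau_+\|K\|/T\big).$$
A large fixed $T$ bounds $\varepsilon$ from below. ∎

## 4. Zeros of planar recurrences

A Laurent polynomial $p=\sum_mc_mz^m$ acts on $f:\mathbb Z^d\to\mathbb C$ by $(pf)(j)=\sum_mc_mf(j+m)$. The *solutions* of $pf=0$ are the linear functionals on $\mathcal R=\mathbb C[z^{\pm1}]/(p)$, through $z^j\mapsto f(j)$.

We call $f$ an *exponential polynomial* if its translates span a finite-dimensional space. The Skolem–Mahler–Lech theorem [15] states that an exponential polynomial on $\mathbb Z$, over any field of characteristic zero, has finitely many zeros or vanishes on an arithmetic progression.

**Lemma 4.**

- *(a) A bounded exponential polynomial is a trigonometric polynomial. If $p$ has $n<\infty$ zeros on the unit torus, then every bounded solution is a trigonometric polynomial with at most $n$ terms.*
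- *(b) The zero set of a trigonometric polynomial $f$ is the union of a periodic set $Z$ and a set that does not have bounded gaps. If $f\neq0$ has at most $n$ terms, then $Z$ has density at most $1-1/n$.*

*Proof.* (a) In the first case the translations form a bounded commutative matrix group, which is diagonalizable with unimodular eigenvalues. In the second, the Fourier transform of $f$ is a distribution supported in $n$ points. Boundedness of $f$ excludes derivatives of point masses.

(b) Write $f=F\circ\iota$, where $\iota:\mathbb Z^d\to\mathbb T^n$ is a homomorphism and $F$ is linear. The closure of $\iota(\mathbb Z^d)$ has finitely many components, each a coset of a torus. On each, $F$ vanishes identically or on a nowhere dense closed set. The components of the first kind give $Z$. Finitely many translates of the remaining zero set cannot cover the dense set $\iota(\mathbb Z^d)$. Hence arbitrarily large cubes contain no zero outside $Z$.

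Finally, the mean of $|f|^2$ is at least $\sup|f|^2/n$ by the Cauchy–Schwarz inequality. This gives the density bound. ∎

**Rigid polynomials.** Now let $d=2$. For every edge of the Newton polygon of $p$, a unimodular monomial change of variables and multiplication by a monomial give
$$p=p_0(z_2)+z_1p_1(z_2)+z_1^2p_2(z_2)+\cdots, \tag{7}$$
where $p_0$ collects the terms on that edge. Roots are always taken in $\mathbb C\setminus\{0\}$.

**Definition 5.** A Laurent polynomial $p$ with two-dimensional Newton polygon is *rigid* if the following hold.

- (R1) For every edge, $p_0$ and $p_1$ have no common root, and no quotient of two distinct roots of $p_0$ is a root of unity.
- (R2) For some field automorphism $\sigma$ of $\mathbb C$, the polynomial $p^\sigma=\sum\sigma(c_m)z^m$ has finitely many zeros on each torus $\{|z_1|=r_1,\ |z_2|=r_2\}$.

Condition (R2) is mild. An irreducible $p$ with infinitely many zeros on a torus equals its reflection in that torus up to a monomial factor. Its support then has a central symmetry $m\mapsto m^*$, and all products $c_mc_{m^*}$ have the same argument. So an irreducible $p$ satisfies (R2) if its support has no such symmetry, or if one quotient of two such products is transcendental.

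**Theorem 6.** *Let $p$ be rigid and $pf=0$. If the zero set of $f$ has bounded gaps, then $f$ is an exponential polynomial.*

No growth condition is imposed. Some hypothesis on $p$ is needed, as the solutions $a(j_1)-b(j_2)$ for $p=(1-z_1)(1-z_2)$ show. The proof uses three lemmas.

**Lemma 7.** *Let $p$ satisfy (R1), and let $\eta$ run through the pairs of $q$-th roots of unity.*

- *(a) The Laurent polynomial defined by $p^{[q]}(z_1^q,z_2^q)=\prod_\eta p(\eta_1z_1,\eta_2z_2)$ satisfies (R1).*
- *(b) For $\eta\ne(1,1)$, the polynomials $p(z)$ and $p(\eta z)$ are coprime.*

*Proof.* (a) The Newton polygon of $p^{[q]}$ is a dilate of that of $p$. In the coordinates (7), the roots of its edge polynomial are the numbers $\lambda^q$ with $p_0(\lambda)=0$. No quotient of two distinct ones is a root of unity.

Put $z_2=\lambda$ in the product. The $q$ factors with $\eta_2=1$ have simple zeros at $z_1=0$, and the others do not vanish there. So $p^{[q]}(\cdot,\lambda^q)$ has a simple zero at $0$, as required.

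(b) Let $h$ be a common irreducible factor. Choose an edge of its Newton polygon (the polygon itself if it is a segment), and use the coordinates (7) for the corresponding edge of $p$. Then $h$ vanishes at some point $(0,\lambda)$. Both $\lambda$ and $\eta_2\lambda$ are roots of $p_0$, so $\eta_2=1$.

Since $p_1(\lambda)\neq0$, the zeros of $p$ near $(0,\lambda)$ form a graph $z_1=F(z_2)$. There are zeros of $h$ arbitrarily near this point with $z_1\ne0$. They satisfy $z_1=F(z_2)=\eta_1z_1$, so $\eta_1=1$. ∎

**Lemma 8.** *Let $p$ satisfy (R1), let $L_0>0$, and let $\mathcal V$ be a finite-dimensional translation-invariant space of solutions. There is $\varrho>0$ with the following property. If the zero set of a solution $f$ has gaps at most $L_0$, and $f$ agrees with some $f_0\in\mathcal V$ on a disc of radius $\varrho$, then $f=f_0$.*

*Proof.* We first pass from discs to a half-plane, as in the theory of expansive subdynamics [16]. Suppose there are counterexamples with $\varrho\to\infty$. Enlarge each disc until a point where $f\ne f_0$ lies on its boundary, and move that point to the origin. Along a subsequence, the open discs converge to a half-plane $\{\nu\cdot j<0\}$.

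Take the ultraproduct of the counterexamples along a free ultrafilter. This gives solutions $f,f_0$ with values in an algebraically closed extension $\mathbb F$ of $\mathbb C$. The zero set of $f$ has gaps at most $L_0$, and $f_0\in\mathcal V\otimes\mathbb F$. The difference $g=f-f_0$ vanishes on the half-plane, and $g(0)\ne0$.

If a single exponent $m$ of $p$ maximized $\nu\cdot m$, the recurrence would give $g(0)=0$. So $\nu$ is normal to an edge. In suitable lattice coordinates, the columns $g_i=g(i,\cdot)$ therefore satisfy
$$g_i=0\ \ (i<0),\qquad g_0\ne0,\qquad p_0g_i=-p_1g_{i-1}-p_2g_{i-2}-\cdots.$$
By induction, $g_i(t)=\sum_\lambda Q_{i,\lambda}(t)\lambda^t$ with polynomials $Q_{i,\lambda}$, where $\lambda$ runs through the roots of $p_0$.

Fix $\lambda$ with $Q_{0,\lambda}\ne0$. On the coefficient of $\lambda^t$, the operator $p_0$ lowers the degree, $p_1$ preserves it, and the other $p_l$ do not raise it. Hence $\deg Q_{i,\lambda}$ increases strictly with $i$.

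The degrees occurring in the columns of $f_0$ are bounded. By (R1), no other root of $p_0$ has the same $q$-th power as $\lambda$ for any $q$. So for large $i$, the column $f(i,\cdot)$ vanishes on no arithmetic progression. By the Skolem–Mahler–Lech theorem, each such column has finitely many zeros. This contradicts the bounded gaps. ∎

**Lemma 9.** *Let $p$ satisfy (R1) and have at most $n$ zeros on every torus. If a nonzero solution vanishes on a set $S$ with bounded gaps, then some limit of $S$ lies in a periodic set of density at most $1-1/n$.*

*Proof.* Let $S$ have gaps at most $L_0$. Take $\varrho$ from Lemma 8 with $\mathcal V=0$, and let $U_\varrho$ be the lattice disc of radius $\varrho$ about $0$.

For every $S'$ with gaps at most $L_0$, a solution vanishing on $U_\varrho\cup S'$ is zero. Thus the monomials indexed by $U_\varrho\cup S'$ span $\mathcal R$. Expressing the monomials from $U_{\varrho+1}$ in this way uses only a finite part of $S'$. The sets $S'$ form a compact space, so finitely many such expressions cover all cases. Consequently
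$$\max_{U_{\varrho+1}}|f|\le C\max_{U_\varrho}|f|$$
for all solutions whose zeros have gaps at most $L_0$.

Let $f$ be the given solution. Applying this bound to its translates shows that $b(j)=\log\max_{j+U_\varrho}|f|$ is finite and Lipschitz. Let $j_\varepsilon$ maximize $b(j)-\varepsilon|j|^2$. Then $\varepsilon j_\varepsilon$ is bounded, and
$$b(j_\varepsilon+j)-b(j_\varepsilon)\le2\varepsilon j_\varepsilon\cdot j+\varepsilon|j|^2.$$
Along a sequence $\varepsilon\to0$ we have $2\varepsilon j_\varepsilon\to a$, and $e^{-b(j_\varepsilon)}f(j_\varepsilon+\cdot)$ converges pointwise to a nonzero solution $g$. It vanishes on a limit of $S$ and satisfies $|g(j)|\le e^{a\cdot j}$.

The bounded function $e^{-a\cdot j}g(j)$ is annihilated by $p(e^{a_1}z_1,e^{a_2}z_2)$. By Lemma 4(a), it is a trigonometric polynomial with at most $n$ terms. By Lemma 4(b), a further limit of $S$ lies in a translate of the periodic part of its zero set. ∎

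*Proof of Theorem 6.* Apply $\sigma$ to the coefficients of $p$ and the values of $f$. This preserves the recurrence, the zeros, (R1), and the property of being an exponential polynomial. So we may assume that $p$ has finitely many zeros on each torus. These sets form a semialgebraic family, so their cardinalities have a common bound $n$. The zeros of $p^{[q]}$ are the $q$-th powers of those of $p$, and the same $n$ serves for every $q$.

Let the zero set $S$ of $f$ have gaps at most $L_0$. Choose a limit $S_0$ of $S$ that is uniformly recurrent, that is, whose orbit closure is minimal. It is then uniformly recurrent under each subgroup $q\mathbb Z^2$ as well. Let $\mathcal M$ be the space of solutions vanishing on $S_0$. By Lemma 8 it is finite-dimensional.

**Step 1: Every $g\in\mathcal M$ vanishes on a coset of some $q\mathbb Z^2$.** Suppose not. Then for each coset $a+q\mathbb Z^2$, the function $g(a+q\,\cdot)$ is a nonzero solution for $p^{[q]}$. It vanishes on $A=\{j:a+qj\in S_0\}$.

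The set $A$ is uniformly recurrent, so it is empty or has bounded gaps. By Lemmas 7(a) and 9, some limit of $A$ lies in a periodic set of density at most $1-1/n$. By minimality, $A$ itself lies in a translate of that set.

Thus every periodic set containing $S_0$ can be replaced, coset by coset, by one whose density is smaller by the factor $1-1/n$. Iteration contradicts the bounded gaps of $S_0$.

**Step 2: Every $g\in\mathcal M$ is an exponential polynomial.** After a translation, $g$ vanishes on $q\mathbb Z^2$. This means $\sum_\eta\eta^jg(j)=0$ for all $j$. The term $\eta^jg(j)$ is annihilated by $p(\eta^{-1}z)$. Hence $g$ is annihilated both by $p$ and by $\prod_{\eta\ne(1,1)}p(\eta^{-1}z)$. By Lemma 7(b) these are coprime, so they generate an ideal of finite codimension.

**Step 3: Return to $f$.** By Step 2, the translates of $\mathcal M$ span a finite-dimensional space $\mathcal V$. Take $\varrho$ from Lemma 8 for this space. Let $W,W_0\subset\mathcal R$ be the spans of the monomials indexed by $U_\varrho$ and by $S_0$.

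The finite-dimensional space $W\cap W_0$ lies in the span of the monomials from a finite set $F\subset S_0$. Since $S_0$ is a limit of $S$, some translate $\tilde f$ of $f$ vanishes on $F$, hence on $W\cap W_0$. Therefore $\tilde f|_W$ extends to a functional that vanishes on $W_0$. In other words, $\tilde f$ agrees on $U_\varrho$ with an element of $\mathcal M$. Lemma 8 gives $\tilde f\in\mathcal V$. ∎

## 5. Periodic networks

In this section the lengths, $K$ and $B$ are translation invariant. The $N$ lengths within a cell may be incommensurable. A *control domain* $S\subset\mathbb Z^d$ is *stabilizing* if the network with input operator $B1_S$ is domain-uniformly stabilizable.

**Modes and resonant sets.** Let $\mathcal D$ be the closure of $\{E(s):\operatorname{Re}s\ge0\}$, now a compact set of $N\times N$ matrices. A *mode* is a bounded $\psi\ne0$ with $\psi=DK^*\psi$ for some $D\in\mathcal D$. By Theorem 3,

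$$S\text{ is stabilizing}\iff\text{there is no mode }\psi\text{ with }B^*\psi=0\text{ on a limit of }S. \tag{8}$$

The operator $K^*$ acts as a matrix $K^*(z)$ of Laurent polynomials. Define the dispersion polynomial
$$p_D(z)=\det\big(I-DK^*(z)\big).$$
By Cramer's rule, $p_D$ annihilates all components of $\psi$ and of $B^*\psi$. The network has a *flat band* if $p_D\equiv0$ for some $D\in\mathcal D$.

We call a periodic set $Z$ *resonant* if it is not stabilizing, that is, if $B^*\psi=0$ on $Z$ for some mode. This is a matrix rank condition. Indeed, let $Z$ be resonant with period $q$. Then Theorem 3(iv) fails, so by compactness the Floquet–Bloch symbol of $(I-DK^*,1_ZB^*)$ has a kernel for some $D$ and some quasimomentum. The mode can therefore be taken of the form
$$\psi(j)=\sum_{\eta^q=1}(\eta z)^j\xi_\eta,\qquad \xi_\eta\in\ker\big(I-DK^*(\eta z)\big), \tag{9}$$
with $z$ on the unit torus.

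**Characterization of stabilizing control domains.**

**Theorem 10.** *Assume that for each $D\in\mathcal D$, either $p_D$ has finitely many zeros on the unit torus, or $d=2$ and $p_D$ is rigid. This includes every periodic chain without flat bands. Then the following statements are equivalent for $S\subset\mathbb Z^d$:*

- *(i) $S$ is stabilizing.*
- *(ii) With controls on $S$, perturbations decay in space.*
- *(iii) $S\setminus Z$ has bounded gaps for every resonant set $Z$.*

*Proof.* The equivalence (i) ⇔ (ii) is part of Theorem 3. Note that translates of resonant sets are resonant.

**(i) ⇒ (iii):** Suppose that $S\setminus Z$ misses arbitrarily large cubes. We may take their centres in one residue class modulo the period of $Z$. Translating them to the origin gives a limit of $S$ inside a translate of $Z$. By (8), $S$ is not stabilizing.

**(iii) ⇒ (i):** Suppose that $f=B^*\psi$ vanishes on a limit $S'$ of $S$ for some mode $\psi$. Then the empty set is resonant, so $S$ and $S'$ have bounded gaps. By Theorem 6 and Lemma 4(a), every component of $f$ is a trigonometric polynomial.

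Let $Z$ be the periodic part of the zero set of $|f|^2$. It is resonant, and by Lemma 4(b) the set $S'\setminus Z$ does not have bounded gaps.

On the other hand, write $S'=\lim(S-a_n)$ with all $a_n$ congruent to one vector $a$ modulo the period of $Z$. Then $S'\setminus Z$ is a limit of $S\setminus(Z+a)$, and so has bounded gaps by (iii). This is a contradiction. ∎

For the periodic scalar chain, no mode has a zero. The empty set is then the only resonant set, and (iii) is the criterion of [1].

**Sparse control domains.** The next result needs no rigidity and holds in every dimension. Let $1,\beta_1,\dots,\beta_d$ be rationally independent. The quasicrystal
$$S_\rho=\{j\in\mathbb Z^d:\ \beta\cdot j\bmod1\in[0,\rho)\}$$
has density $\rho$ and does not depend on the network.

**Theorem 11.** *Assume that $\mathbb Z^d$ is stabilizing. Then the following statements are equivalent:*

- *(i) There are stabilizing sets of arbitrarily small density.*
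- *(ii) The network has no flat band.*
- *(iii) $S_\rho$ is stabilizing for every $\rho\in(0,1)$.*

*Proof.* The implication (iii) ⇒ (i) is clear.

**(i) ⇒ (ii):** If $p_D\equiv0$, then $I-DK^*(z)$ has a kernel vector with Laurent polynomial entries. This is a finitely supported mode $\psi$. Every stabilizing set meets all translates of the finite set $\operatorname{supp}B^*\psi$, which bounds its density from below.

**(ii) ⇒ (iii):** Every limit of $S_\rho$ contains $\{j:\beta\cdot j\in J\}$ for an open arc $J\subset\mathbb R/\mathbb Z$ of length $\rho$. Suppose that $f=B^*\psi$ vanishes there for a mode $\psi$.

The monomials from a cube of side $L$ span a space of dimension $O(L^{d-1})$ modulo $p_D$. By the pigeonhole principle, a fixed positive fraction of their exponents $m$ have $\beta\cdot m$ in one arc of length $\rho/2$. For large $L$ these monomials are linearly dependent modulo $p_D$.

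The points $\beta\cdot m$ are distinct. Solving the dependence for the last one gives a finite recurrence
$$f(j)=\sum_mc_mf(j+m),\qquad \beta\cdot m\in(-\rho,-\gamma]\pmod 1,$$
with some $\gamma>0$. It extends the arc on which $f$ vanishes by $\gamma$. Repeating this gives $f\equiv0$, which is impossible since $\mathbb Z^d$ is stabilizing. Now apply (8). ∎

## 6. Chains with arbitrary spacing

We return to the geometry of [1]. Let $(a_j)_{j\in\mathbb Z}$ be increasing, with distances bounded above and bounded away from zero. Each interval $(a_j,a_{j+1})$ carries $n$ pairs of transport equations running in opposite directions. The $2n$ velocities are the reciprocal square roots of the first $2n$ primes.

At both ends of an interval, each equation is reflected into its partner with coefficient one, so $K$ is unitary. At $a_j$, the vector $B_0u_j$ is added to the $2n$ inflow values. Here $B_0$ is an integer matrix independent of $j$.

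Fix one such sequence $(a_j^*)$ whose distances are linearly independent over the algebraic numbers. By the Lindemann–Weierstrass theorem, exponentials of distinct rationals in $(0,1)$ will do.

**Theorem 12.** *No algorithm decides from $(n,B_0)$ whether this chain is domain-uniformly stabilizable for all sequences $(a_j)$ as above. The same is true for the single sequence $(a_j^*)$.*

*Proof.* Hooper [17] proved that it is undecidable whether a Turing machine is *immortal*, that is, runs forever from some configuration with arbitrary infinite tape. We reduce this problem to ours. The coding of tapes by real numbers is the standard one, as in [18].

**Step 1: Dark modes.** Let $\psi_j^+,\psi_j^-\in\mathbb C^n$ be the components on the edges leaving $a_j$ to the right and to the left. Since $|D_e|\le1$, every dark mode of a limit network satisfies
$$(\psi_j^-,\psi_j^+)\in\ker B_0^{\top},\qquad|\psi^+_{j,i}|=|\psi^-_{j+1,i}|\quad(1\le i\le n). \tag{10}$$
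For $(a_j^*)$, the travel times are rationally independent. By Kronecker's theorem, every unimodular diagonal $D$ then occurs in a limit network. So in this case every bounded nonzero solution of (10) is a dark mode.

**Step 2: What (10) can express.** Every subspace defined over $\mathbb Q$ has the form $\ker B_0^\top$. Hence (10) can express, for unknown complex vectors $\xi_j$, any finite system of rational linear equations in $\xi_j$ and conditions $|l(\xi_j)|=|l'(\xi_{j+1})|$ with rational linear forms $l,l'$.

With an extra unknown $t$, it can also express $|l(\xi_j)|=|t_{j+1}|=|l'(\xi_j)|$. In particular it can express $l\perp l'$, meaning $|l+l'|=|l-l'|$, or equivalently $\operatorname{Re}(l\,\overline{l'})=0$.

Introduce unknowns $h,g$ with $|h_j|=|h_{j+1}|$, $|g|=|h|$ and $g\perp h$. For each real variable that we need, introduce $Y,Y',Y''$ with
$$2Y=Y'+Y'',\qquad|2Y'-h|=|2Y''-h|=|h|,\qquad Y\perp g.$$
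If $h=0$, all unknowns vanish. If $h\ne0$, all unknowns are bounded in $j$, and the possible values of $Y/h$ fill exactly the interval $[0,1]$.

A product of two rational affine forms in these real variables vanishes if and only if the corresponding linear forms are orthogonal. A condition $|Y^+_j|=|Y_{j+1}|$ makes one variable the next value of another. We can therefore impose any finite disjunction of systems of rational affine equations between current, next and auxiliary variables in $[0,1]$. To do so, take selector variables with sum one, and multiply the equations of each alternative by its selector.

**Step 3: The machine.** For the alphabet $\{0,\dots,m-1\}$ let $\pi_a(y)=(2a+1+y)/(2m+1)$. These maps send $[0,1]$ onto disjoint subintervals. Code a configuration by a rational number in $[0,1]$ for the state, a number $\lambda$ for the tape left of the head, and a number $\kappa$ for the rest.

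Take one alternative for each non-halting combination of a state, a left symbol $a'$ and a scanned symbol $a$. It fixes the current and next state, and requires $\lambda=\pi_{a'}\lambda'$ and $\kappa=\pi_a\kappa'$. If the machine writes $b$, it also requires
$$(\lambda^+,\kappa^+)=(\pi_b\pi_{a'}\lambda',\ \kappa')\quad\text{or}\quad(\lambda^+,\kappa^+)=(\lambda',\ \pi_{a'}\pi_b\kappa')$$
for a move to the right or to the left, respectively.

An infinite run gives a solution for $j\ge0$, and by compactness one on $\mathbb Z$. Conversely, decode $\pi_a(y)$ as the symbol $a$ followed by the decoding of $y$, and decode all other numbers as $000\ldots$. This turns a solution into an infinite run.

So (10) has a bounded nonzero solution exactly when the machine is immortal. By Theorem 3, the chain is then not domain-uniformly stabilizable for $(a_j^*)$. Otherwise it is domain-uniformly stabilizable for all sequences. ∎

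## 7. Example: a lossless grid

Place a chain of transport equations on each row and each column of $\mathbb Z^2$, with arbitrary horizontal and vertical lengths $\tau_1,\tau_2$. At every crossing, mix the two flows by a rotation:
$$v_j=\begin{pmatrix}\cos\vartheta&-\sin\vartheta\\ \sin\vartheta&\cos\vartheta\end{pmatrix}\begin{pmatrix}y_{j-(1,0),1}\\ y_{j-(0,1),2}\end{pmatrix}+1_S(j)\,u_j,\qquad u_j\in\mathbb C^2,\quad 0<\vartheta<\tfrac\pi2.$$
An algebraic number is *totally positive* if all its conjugates are positive reals.

**Corollary 13.**

- *(a) Suppose that $\cos^2\vartheta$ is not a totally positive algebraic number. Then $S$ is stabilizing, and perturbations decay in space, if and only if $S$ has bounded gaps.*
- *(b) If $\vartheta/\pi$ is rational, then some lattice $q\mathbb Z^2$ is not stabilizing.*
- *(c) For every $\vartheta$, each quasicrystal $S_\rho$ is stabilizing.*

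*Proof.* The matrix $D=0$ has no modes, and every other $D\in\mathcal D$ is invertible. With $c=\cos\vartheta$, $X=D_1z_1$ and $Y=D_2z_2$, we find
$$p_D=1-c(X+Y)+XY.$$
There is no flat band, and $\mathbb Z^2$ is stabilizing because $B=I$. Theorem 11 gives (c).

The curve $p_D=0$ is the graph of the Möbius map $m(X)=(cX-1)/(X-c)$. At each of its points, the kernel of $I-DK^*(z)$ is spanned by $(X\sin\vartheta,\,1-cX)$. Two distinct points thus have independent kernel vectors.

(a) Each edge polynomial has one root, and (R1) holds since $c^2\ne0,1$. Choose $\sigma$ with $\sigma(c^2)\notin(0,\infty)$.

If $p_D^\sigma$ had three zeros on one torus, then $m^\sigma$ would map a circle about $0$ onto a circle about $0$. The points $m^\sigma(0)$ and $m^\sigma(\infty)$ would be inverse with respect to the second circle, and so would have a positive quotient. But $m^\sigma(\infty)/m^\sigma(0)=\sigma(c^2)$. Hence (R2) holds, with at most two zeros on each torus.

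If a nonempty set were resonant, (9) would give a linear dependence between kernel vectors. This requires three zeros of $p_D$ that differ by roots of unity. Their images under $\sigma$ would lie on one torus, which we have just excluded. The empty set is resonant, since $p_I(1,-1)=0$. Theorem 10 now gives (a).

(b) For $D=I$, the points $(1,-1)$, $(-1,1)$ and $(e^{i\vartheta},e^{i\vartheta})$ lie on the curve. Their coordinates are $q$-th roots of unity for some $q$. Their three kernel vectors in $\mathbb C^2$ are dependent. So a nonzero combination of the three waves vanishes on $q\mathbb Z^2$. ∎

Thus the criterion of [1] holds in the plane for all but countably many angles, including $\vartheta=1$. It fails on a dense set of angles, including $\vartheta=\pi/4$.

## 8. Conclusions

For periodic chains without flat bands and for periodic planar networks with rigid dispersion curves, domain-uniform stabilizability and spatial decay are decided by the gaps of the control domain outside periodic resonant sets. For chains of systems with arbitrary spacing, no algorithmic criterion exists.

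Our constants come from compactness and are not explicit, and we have not treated Neumann coupling. We do not know whether Theorem 6 holds without (R2), or whether it extends to three or more dimensions.

## References

1. B. Oppeneiger, M. Schaller, K. Worthmann. Spatial decay of perturbations in hyperbolic equations with optimal boundary control. arXiv:2502.11975.
2. S. Shin, M. Anitescu, V. M. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM J. Optim.* 32, 2022.
3. S. Göttlich, B. Oppeneiger, M. Schaller, K. Worthmann. Spatial exponential decay of perturbations in optimal control of general evolution equations. Preprint, 2025.
4. K. Ammari, A. Duca, R. Joly, K. Le Balc'h. The graph geometric control condition. arXiv:2503.18864.
5. Y. Chitour, S. Fueyo, G. Mazanti, M. Sigalotti. Approximate and exact controllability criteria for linear one-dimensional hyperbolic systems. arXiv:2310.04088.
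6. Z. Wan, H. Zhang. Observable sets for Schrödinger equations on combinatorial graphs. arXiv:2511.10358.
7. A. Ulanovskii, I. Zlotnikov. Reconstruction of bandlimited functions from space–time samples. arXiv:2007.11366.
8. J. Kari, M. Szabados. An algebraic geometric approach to Nivat's conjecture. *Inform. and Comput.* 271, 2020.
9. L. Buhovsky, A. Logunov, E. Malinnikova, M. Sodin. A discrete harmonic function bounded on a large portion of $\mathbb Z^2$ is constant. *Duke Math. J.* 171, 2022.
10. B. Matei, Y. Meyer. Quasicrystals are sets of stable sampling. *C. R. Math.* 346:1235–1238, 2008.
11. V. Rabinovich, S. Roch, B. Silbermann. *Limit Operators and Their Applications in Operator Theory*. Birkhäuser, 2004.
12. Y. Simpore. An abstract observability criterion via translation hulls, with applications to transport systems. arXiv:2611.20120.
13. S. Treil, B. D. Wick. Analytic projections, the corona problem and geometry of holomorphic vector bundles. *J. Amer. Math. Soc.* 22, 2009.
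14. F. Brezzi. On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers. *RAIRO Anal. Numér.* 8, 1974.
15. C. Lech. A note on recurring series. *Ark. Mat.* 2:417–421, 1953.
16. M. Boyle, D. Lind. Expansive subdynamics. *Trans. Amer. Math. Soc.* 349, 1997.
17. P. K. Hooper. The undecidability of the Turing machine immortality problem. *J. Symbolic Logic* 31:219–234, 1966.
18. V. D. Blondel, O. Bournez, P. Koiran, J. N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. *J. Comput. System Sci.* 62, 2001.
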